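\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{The Limits of Decoupling Systemic Risk:\\
Local Minimax Exponents for the AcAF Model\\ with Dependent Shocks}
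\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The autoregressive conditional accelerated Fr\'echet (AcAF) model splits the tail risk of one series of maxima into an endopathic and an exopathic tail index. Its root-$n$ theory takes the two latent shocks to be independent. This paper finds the best possible polynomial rate when the shocks keep their Fr\'echet margins but have an unknown copula that dominates a fixed multiple of the independence copula. We assume positive feedback coefficients and distinct positive persistence parameters, and we condition on the presample. Let $R$ be the largest ratio, over all histories, of the competing tail index to the one being estimated. With no further restriction on the copula, the local minimax exponent is $(R-1)/(2R-1)$ for $R>1$ and zero for $R\le 1$. If the copula density lies between two fixed constants, however close to one, the exponent is $R/(2R+1)$ for $R\ge1$ and $R/(R+2)$ for $R\le1$. One formula covers these cases and a scale of joint tail restrictions between them. The exponent is always below $1/2$, and a positive exponent cannot be attained up to a power of $\log n$. The lower bound comes from an explicit copula that hides a change of tail index in all states of the process at once.
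\end{abstract}

{\bf Keywords}: Competing risks, copula, minimax lower bound, nonlinear time series, systemic risk, time-varying tail index.

\section{Introduction}

To decouple a systemic risk is to recover the risks of its separate sources from a record that shows only the worst outcome in each period. In a financial market the record may be the largest daily loss among a group of stocks. The sources may be the trading that takes place inside the market and the news that reaches it from outside. Neither source is observed, and nothing indicates which of them produced a given loss.

Internal and external sources need not act independently. A standard account of financial crises is that the reactions of market participants amplify an outside shock \cite{DS}. It is therefore important to know how much of a decoupling is determined by the data, and how much by an assumption of independence.

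Extreme value theory supplies the models. Zhao, Zhang and Chen \cite{ZZC} introduce a Fr\'echet time series with an observation-driven tail index; Cao and Zhang \cite{CZ} and Hu et al.\ \cite{Hu} develop limit laws for maxima drawn from several sources. Ji, Li and Zhang \cite{JLZ,JLZ25} propose the autoregressive conditional accelerated Fr\'echet (AcAF) model, in which two dynamic tail indices, called endopathic and exopathic, compete. They obtain a root-$n$ consistent, asymptotically normal conditional maximum likelihood estimator (cMLE). Their likelihood is that of two independent shocks.

Dependence between competing risks has a long literature. Tsiatis \cite{Ts} shows that unrestricted margins are not identified, and Peterson \cite{Pe} bounds them; Heckman and Honor\'e \cite{HH} and Lee and Lewbel \cite{LL} restore identification with covariates; Khan and Tamer \cite{KT09} estimate a dependently censored regression from moment inequalities; Czado and Van Keilegom \cite{CVK} treat parametric copulas with parametric margins. Most recently, Shih, Lo and Wilke \cite{SLW} identify ratios of covariate effects under an unspecified copula and an exclusion restriction, and Gueye, Helali and Wade \cite{GHW} obtain sharp identified sets in a Marshall--Olkin family. In the AcAF model the cause is never recorded, and both indices are bounded functions of the same past observations. To our knowledge, no convergence rate, upper or lower, was available for this model with dependent shocks.

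The rates closest to ours come from problems in which the information lies in a tail. Hall and Welsh \cite{HW} prove that $n^{-b/(2b+1)}$ is optimal for a tail index when the relative error of the power law is of order $p^b$ at probability level $p$; Ishwaran \cite{Is} studies such rates in Weibull mixtures; Khan and Tamer \cite{KT10} explain why identification at infinity precludes root-$n$ estimation. We use the same balance of bias and variance. The Hall--Welsh lower bound does not transfer, however, since its alternatives are free perturbations of a single distribution. Here the margins must remain exactly Fr\'echet, and one copula must serve a continuum of conditional distributions.

This paper has three main results, all for the parameter space and copula classes of Section \ref{sec:spec}. First, we prove a lower bound at every parameter value. Its exponent is an explicit function of the largest ratio of the two indices, and it is smaller than $1/2$ even if the copula density is known to be uniformly close to one. Second, we construct an estimator that attains every smaller exponent, so the bound is sharp. If the indices cross, or if the joint tail is restricted, the estimator works over any compact parameter set and needs no knowledge of the ratio. Third, we show that an index which always exceeds its competitor by a fixed factor is not identified when the copula is entirely free.

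Section \ref{sec:model} sets up the model and gives the example of exact non-identification. Section \ref{sec:est} contains the lower bound and the estimator. Section \ref{sec:real} applies the results to the fitted models of \cite{JLZ}, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{The AcAF model with dependent shocks}\label{sec:model}

\subsection{Background and motivation}

Suppose that the first source exceeds a high threshold with probability $p$, and that the second tail index is $r$ times the first. The second source then exceeds the threshold with probability about $p^r$. The observed maximum exceeds it with probability $p+p^r$ minus the probability of a joint exceedance. Since the last term is unknown, a small change in the first tail index can be offset by a change in the copula, except far out in the tail. The larger $r$ is, the less room there is for this. In the AcAF model $r$ moves with the history, and its largest value turns out to govern the rate.

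\subsection{Model specification}\label{sec:spec}

The equations of \cite{JLZ} are
\begin{align}
Q_t&=\mu+\sigma_t\max\big(Y_{1t}^{1/\alpha_{1t}},Y_{2t}^{1/\alpha_{2t}}\big),\label{eq:Q}\\
\log\sigma_t&=\beta_0+\beta_1\log\sigma_{t-1}-\beta_2e^{-\beta_3Q_{t-1}},\\
\log\alpha_{1t}&=\gamma_0+\gamma_1\log\alpha_{1,t-1}+\gamma_2e^{-\gamma_3Q_{t-1}},\\
\log\alpha_{2t}&=\delta_0+\delta_1\log\alpha_{2,t-1}+\delta_2e^{-\delta_3Q_{t-1}}.
\end{align}
Put $\bt=(\boldsymbol\beta,\bg,\bd,\mu)$, $\be_1=\bg$ and $\be_2=\bd$. Our parameter space is the open convex set
\[
\Theta_s=\big\{\bt:\ \boldsymbol\beta,\bg,\bd\in\mathbb R\times(0,1)\times(0,\infty)^2,\ \mu\in\mathbb R,\ \gamma_1<\delta_1\big\}.
\]
For a history $\bq=(q_0,q_1,\dots)$ that is bounded below, define
\[
g(\bg,\bq)=\frac{\gamma_0}{1-\gamma_1}+\gamma_2\sum_{i\ge0}\gamma_1^ie^{-\gamma_3q_i},
\qquad \alpha_j(\bq)=\exp g(\be_j,\bq),
\]
and define $\sigma(\bq)$ in the same way from $(\beta_0,\beta_1,-\beta_2,\beta_3)$. The recursions are solved by $\alpha_{jt}=\alpha_j(\bq_t)$ and $\sigma_t=\sigma(\bq_t)$, where $\bq_t=(Q_{t-1},Q_{t-2},\dots)$. We condition on an arbitrary presample $\bq_1\in[\mu,\infty]^{\mathbb N}$ and observe $Q_1,\dots,Q_n$. Let $\cF_t$ be the $\sigma$-field generated by $Q_1,\dots,Q_t$.

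The pairs $(Y_{1t},Y_{2t})$ are i.i.d.\ with unit Fr\'echet margins. Their \emph{copula} $C$ will always mean the joint distribution of $(1-e^{-1/Y_{1t}},1-e^{-1/Y_{2t}})$, so that small arguments correspond to large shocks. Write $P^n_{\bt,C}$ for the law of the sample. The model of \cite{JLZ} is $C=\Pi$, where $\Pi(u,v)=uv$.

\begin{definition}\label{def:class}
Fix $0<\lambda<1<K$. For $a\in[0,1]$, let $\cC_a$ be the set of copulas $C$ such that $C-\lambda\Pi$ is a nonnegative measure and
\begin{equation}\label{eq:tail}
C(u,v)\le K\,m_a(u,v),\qquad m_a(u,v)=\min(uv^a,u^av),\qquad 0<u,v\le1.
\end{equation}
\end{definition}

\begin{remark}
Every copula satisfies \eqref{eq:tail} with $a=0$. Thus $\cC_0$ consists of all mixtures $\lambda\Pi+(1-\lambda)C'$, and $\lambda$ may be as small as we wish. The role of $\lambda$ is to keep all histories possible. The class $\cC_1$ contains every copula with density in $[\lambda,K]$. In general, \eqref{eq:tail} bounds the Ledford--Tawn coefficient \cite{LT} by $1/(1+a)$.
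\end{remark}

\begin{remark}
The condition $\gamma_1\ne\delta_1$ is also imposed in \cite{JLZ}. Ordering the two values only fixes the labels, and all our results are stated for both sources. In the three full fits of \cite{JLZ}, this order agrees with the labels used there.
\end{remark}

\begin{definition}
For $j=1,2$ let $r_j(\bq)=\alpha_{3-j}(\bq)/\alpha_j(\bq)$. The \emph{dominance ratio} of source $j$ is
\[
R_j(\bt)=\sup\{r_j(\bq):\bq\in(\mu,\infty)^{\mathbb N}\}.
\]
The indices \emph{cross} if $R_1(\bt)>1$ and $R_2(\bt)>1$.
\end{definition}

So $R_j>1$ means that source $j$ has the strictly heavier tail after some history. The ratio is explicit:
\begin{equation}\label{eq:R}
\log R_1=\frac{\delta_0}{1-\delta_1}-\frac{\gamma_0}{1-\gamma_1}
+\sum_{i\ge0}\sup_{q>\mu}\big\{\delta_2\delta_1^ie^{-\delta_3q}-\gamma_2\gamma_1^ie^{-\gamma_3q}\big\},
\end{equation}
and $R_2$ is obtained by exchanging $\bg$ and $\bd$.

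\subsection{An example of exact non-identification}

For $\tau>0$, let $\bt[1,\tau]$ be $\bt$ with $\gamma_0$ replaced by $\gamma_0+(1-\gamma_1)\log\tau$, and define $\bt[2,\tau]$ likewise. Passing from $\bt$ to $\bt[j,\tau]$ multiplies $\alpha_j(\bq)$ by $\tau$ for every history and changes nothing else.

\begin{proposition}\label{prop:exact}
Let $\bt\in\Theta_s$ and $R=R_j(\bt)<1$. Let $\mathcal I$ be the set of $\tau>0$ for which some copula $C$, not necessarily in $\cC_0$, gives $P^n_{\bt[j,\tau],C}=P^n_{\bt,\Pi}$ for all $n$. Then
\[
[\max(R,1/2),1]\subseteq\mathcal I\subseteq[R,1].
\]
In particular, $\mathcal I=[R,1]$ when $R\ge1/2$.
\end{proposition}

For instance, an index that is always at least twice its competitor can be halved at every date without changing the law of the data.

\section{Parameter estimation}\label{sec:est}

For $r>0$ define
\begin{equation}\label{eq:kappa}
b_a(r)=\max(ar,\,r-1+a),\qquad d(r)=2-\min(1,r),\qquad
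\kappa_a(r)=\frac{b_a(r)}{2b_a(r)+d(r)}.
\end{equation}
The function $\kappa_a$ is continuous, nondecreasing and smaller than $1/2$. It vanishes only when $a=0$ and $r\le1$. The two extreme cases are
\[
\kappa_0(r)=\begin{cases}0,&r\le1,\\[2pt] \dfrac{r-1}{2r-1},&r\ge1,\end{cases}
\qquad\qquad
\kappa_1(r)=\begin{cases}\dfrac{r}{r+2},&r\le1,\\[8pt] \dfrac{r}{2r+1},&r\ge1.\end{cases}
\]

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\bt\in\Theta_s$, $j\in\{1,2\}$, $a\in[0,1]$, $N>0$ and a presample. Put $\kappa=\kappa_a(R_j(\bt))$ and
\[
\eps_n=n^{-\kappa}(\log n)^N\quad\text{if }\kappa>0,\qquad
\eps_n=\exp(-2\sqrt{\log n})\quad\text{if }\kappa=0.
\]
For all large $n$ there is a copula $C_n\in\cC_a$ with a bounded density such that $C_n\to\Pi$ in total variation and
\[
\big\|P^n_{\bt,\Pi}-P^n_{\bt[j,1-\eps_n],C_n}\big\|_{\rm TV}\to0.
\]
If $a=1$, the density of $C_n$ tends to one uniformly.

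Consequently, under one of these two laws, any estimator of $\be_j$ has error at least $(1-\delta_1)\eps_n/2$ with probability at least $1/2-o(1)$. The same holds for $\log\alpha_{jn}$, with error at least $\eps_n/2$.
\end{theorem}

One of the two laws is the original AcAF model. The two parameters differ in a single coordinate, so the bound holds even if the other twelve coordinates and the presample are known.

\subsection{An estimator with the optimal exponent}

We combine bounds of Peterson's type \cite{Pe} with the method of estimation by pairwise robust tests, due to Le Cam and Birg\'e; see \cite{Bi}. Each pair of parameters is compared, at each date, at the threshold that separates them best.

Let $\Theta\subset\Theta_s$ be compact. Let $\cX$ be the set of powers of two that are at least $2+2\max_\Theta|\mu|$. For $x\in\cX$ put
\[
S_j=1-\exp\Big\{-\Big(\frac{x-\mu}{\sigma(\bq)}\Big)^{-\alpha_j(\bq)}\Big\},\qquad
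B=\min\{S_1,S_2,Km_a(S_1,S_2)\},
\]
and let $I(x;\bt,\bq)=[S_1+S_2-B,\ S_1+S_2]$. For every $C\in\cC_a$,
\begin{equation}\label{eq:contain}
P(Q_t>x\mid\cF_{t-1})=S_1+S_2-C(S_1,S_2)\in I(x;\bt,\bq_t).
\end{equation}

Let $\tilde\bq_t=(Q_{t-1},\dots,Q_1,\infty,\infty,\dots)$, which does not involve the presample. Let $I_t(x;\bt)$ be the set of points of $[0,1]$ within $n^{-2}$ of $I(x;\bt,\tilde\bq_t)$. Let $\Theta_n\subset\Theta$ be an $n^{-3}$-net with $O(n^{39})$ points. For $\bt,\bt'\in\Theta_n$ and $n/2<t\le n$, define
\[
h_t(\bt,\bt')=\max_{x\in\cX,\ x\le2^n}\ \min\big\{(\sqrt p-\sqrt{p'})^2:\ p\in I_t(x;\bt),\ p'\in I_t(x;\bt')\big\}.
\]
If $h_t=0$, put $\ell_t=0$. Otherwise let $x_t$ be the smallest maximizer, let $(p_t,p_t')\in(0,1)^2$ be the corresponding minimizing pair, and put
\[
\ell_t(\bt,\bt')=\one\{Q_t>x_t\}\log\frac{p'_t}{p_t}+\one\{Q_t\le x_t\}\log\frac{1-p'_t}{1-p_t}.
\]
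The estimator is
\begin{equation}\label{eq:est}
\hat\bt_n\in\arg\min_{\bt\in\Theta_n}\max_{\bt'\in\Theta_n}T_n(\bt,\bt'),\qquad
T_n(\bt,\bt')=\sum_{n/2<t\le n}\{\ell_t(\bt,\bt')+h_t(\bt,\bt')\}.
\end{equation}
It depends on $\Theta$, $a$ and $K$, and only on $\Theta$ when $a=0$. We write $\hat\be_{1,n},\hat\be_{2,n}$ for its tail-index components.

\begin{theorem}[Attainability]\label{thm:upper}
Let $\bt_0\in\Theta_s$, $j\in\{1,2\}$, $a\in[0,1]$ and $0<\kappa'<\kappa_a(R_j(\bt_0))$. Assume one of the following.
\begin{itemize}
\item[(a)] $\Theta\subset\Theta_s$ is any compact set containing $\bt_0$, and either $a>0$ or the indices cross at $\bt_0$.
\item[(b)] $\Theta$ is a closed ball centered at $\bt_0$, with a sufficiently small radius that may depend on $\kappa'$.
\end{itemize}
Then $\bt_0$ has a neighborhood $V$ such that
\[
\sup P^n_{\bt,C}\big(\|\hat\be_{j,n}-\be_j\|>n^{-\kappa'}\big)\to0,
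\]
where the supremum is over $\bt\in V\cap\Theta$, $C\in\cC_a$ and all presamples.
\end{theorem}

Call $\kappa'>0$ \emph{attainable} for source $j$ at $\bt_0$, over a given class of copulas, if some estimator satisfies $P^n_{\bt,C}(\|\hat\be_j-\be_j\|>n^{-\kappa'})\to0$ uniformly over a neighborhood of $\bt_0$, the class and the presample. The \emph{local minimax exponent} is the supremum of the attainable values, or zero if there are none.

\begin{corollary}[Local minimax exponent]\label{cor:main}
For every $\bt_0\in\Theta_s$, $j\in\{1,2\}$, $a\in[0,1]$ and $0<\lambda<1<K$, the local minimax exponent of source $j$ over $\cC_a$ is
\[
\kappa_a\big(R_j(\bt_0)\big).
\]
Over the copulas with density in $[\lambda,K]$, it is $\kappa_1(R_j(\bt_0))$.
\end{corollary}

\begin{remark}
The exponent does not depend on $\lambda$ or $K$. Knowing that the copula density lies in $[0.99,1.01]$ therefore does not restore the root-$n$ rate. For $R_j\ge1$ the exponent has the Hall--Welsh form $b/(2b+1)$. For $R_j<1$ and $a>0$ it has a different form, because the lighter tail has to be measured against the sampling noise of the heavier one.
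\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:upper} uses only the conditional law of $Q_t$ given the past. It remains valid if the copula is an $\cF_{t-1}$-measurable element of $\cC_a$. Allowing the dependence to change with market conditions thus costs nothing further in the exponent.
\end{remark}

\section{Implications for the real data applications}\label{sec:real}

The cost of unknown dependence is largest when the two indices stay close. Over $\cC_0$, a dominance ratio of $2$ gives the exponent $1/3$, a ratio of $3/2$ gives $1/4$, and a ratio of $5/4$ gives $1/6$.

Ji, Li and Zhang \cite{JLZ} fit the full model to S\&P 500, GE and BTC/USD losses. Table \ref{tab:fits} evaluates their reported point estimates at two constant histories: a long run of zero losses and a long run of very large losses. Both are admissible, because $\mu<0$ in each fit. The two values give lower bounds for $R_1$ and $R_2$, and hence for the exponents.

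\begin{table}[ht]
\centering
\caption{Index ratios at the estimates reported in \cite{JLZ}, and the resulting lower bounds for the exponents over $\cC_0$.}\label{tab:fits}
\begin{tabular}{lrrcc}
\hline
&\multicolumn{2}{c}{$\log(\alpha_2/\alpha_1)$}&&\\
Series&$q_i\equiv0$&$q_i\to\infty$&$\kappa_0(R_1)$&$\kappa_0(R_2)$\\
\hline
S\&P 500&$1.553$&$-1.315$&$\ge0.44$&$\ge0.42$\\
GE&$1.496$&$-1.555$&$\ge0.43$&$\ge0.44$\\
BTC/USD&$-1.730$&$0.226$&$\ge0.16$&$\ge0.45$\\
\hline
\end{tabular}
\end{table}

The indices cross in all three fits. At these parameter values, Theorem \ref{thm:upper}(a) shows that both risks can be recovered at a polynomial rate under any copula in $\cC_0$. Theorem \ref{thm:lower} shows that root-$n$ precision cannot hold uniformly over any of the classes $\cC_a$. These statements are asymptotic. Histories with a nearly maximal ratio are rare, so the table does not measure accuracy at the sample sizes of \cite{JLZ}.

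\section{Conclusion}\label{sec:con}

Over the classes $\cC_a$, the local minimax exponent for each tail index of the AcAF model is $\kappa_a(R_j)<1/2$. The dynamics enter only through the dominance ratio. The root-$n$ rate of the cMLE therefore cannot be extended, by any estimator, to a uniform neighborhood of the independence density. Polynomial-rate decoupling over $\cC_0$ is possible exactly when the indices cross.

Several questions remain. When the exponent is positive, the subpolynomial factor in the rate is not bounded by any power of $\log n$, but we have not determined it. The estimator \eqref{eq:est} searches a very large grid, and a practical version is needed. Our alternatives are not constructed to be max-stable, so the lower bound does not cover the smaller class of extreme value copulas.

\appendix
\section{Proofs}

The letters $c$ and $M$ denote positive constants that may change from line to line. Let $G(x)=\exp(-e^{-x})$, $\bar G=1-G$, $f=G'$ and $x_+=\max(x,0)$. We use the elementary bounds
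\[
f(x)\le\bar G(x)\le e^{-x},\qquad e^{-x_+}\le2\bar G(x).
\]
Let $X,Z$ be independent with law $G$, so that $e^X,e^Z$ are independent unit Fr\'echet variables. For $\tau=1-\eps\in(0,1)$, the density of $X/\tau$ with respect to $G$ is
\begin{equation}\label{eq:phi}
1+\phi(x)=\tau\exp\{(x+e^{-x})-(\tau x+e^{-\tau x})\}\ge\tau .
\end{equation}
The inequality holds because $x+e^{-x}$ is convex with its minimum at $0$.

In Sections \ref{app:exact}--\ref{app:lower} we write the constructions for $j=1$; for $j=2$, transpose the copula. Compute $\sigma_t$, $\alpha_{1t}$ and $r=r_1(\bq_t)$ at $\bt$. Given the past, the variable $\alpha_{1t}\log\{(Q_t-\mu)/\sigma_t\}$ is distributed as
\begin{equation}\label{eq:W}
W_r=\max(X,Z/r)\ \text{ under }(\bt,\Pi),\qquad
W'_r=\max(X',Z'/r)\ \text{ under }(\bt[1,\tau],C).
\end{equation}
Here $X'$ has the law of $X/\tau$, $Z'$ has law $G$, and $(X',Z')$ has copula $C$. Any pair with these margins defines such a $C$.

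\subsection{Proof of Proposition \ref{prop:exact}}\label{app:exact}

The value $\tau=1$ belongs to $\mathcal I$. Let $\max(R,1/2)\le\tau<1$ and $D=\{Z>0,\ X\le Z/R\}$. On $D$ the variable $X$ does not affect $W_r$ for any $r\le R$. We will redistribute $X$ on this event.

The signed measure $\Lambda=P(X/\tau\in\cdot)-P(X\in\cdot,\,D^c)$ has total mass $P(D)$. Its density with respect to $G$ is $1+\phi(x)-G(Rx_+)$. For $x\le0$ this is at least $\tau-e^{-1}>0$. For $x>0$, since $e^{-Rx}\ge e^{-\tau x}$ and $\eps\le1/2$,
\[
\log\frac{1+\phi(x)}{G(Rx)}\ge\log(1-\eps)+\eps x+e^{-x}
\ge\log(1-\eps)+\eps+\eps\log\frac1\eps\ge\eps\Big(\log\frac1\eps-\eps\Big)\ge0 .
\]
Thus $\Lambda\ge0$. For $s>0$ we have $\bar G(\tau s)\le\bar G(Rs)\le P(W_R>s)$, and so
\[
\Lambda(s,\infty)\le P(W_R>s)-P(X>s,\,D^c)=P(Z/R>s,\,D).
\]
For $s\le0$ the bound $\Lambda(s,\infty)\le P(Z/R>s,D)=P(D)$ is trivial. Quantile coupling now gives a variable $X'\le Z/R$ on $D$ with $P(X'\in\cdot,\,D)=\Lambda$. Put $X'=X$ on $D^c$, and $Z'=Z$. Then $X'$ has the law of $X/\tau$, and $W'_r=W_r$ for all $r\in(0,R]$. By \eqref{eq:W}, $\tau\in\mathcal I$.

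Conversely, let $\tau\in\mathcal I$. Under $\Pi$ the conditional law of $Q_t$ has support $[\mu,\infty)$, so $r_1(\bq_t)$ falls arbitrarily close to $R$ with positive probability when $t$ is large. Hence $W_r$ and $W'_r$ have the same law for values $r\le R$ arbitrarily close to $R$. For such $r$,
\[
\bar G(\tau s)\le1-G(s)G(rs)\le\bar G(\tau s)+\bar G(rs).
\]
As $s\to\infty$, the first inequality gives $\tau\ge r$. The second reads $G(rs)\bar G(s)\le\bar G(\tau s)$ and gives $\tau\le1$. \qed

\subsection{A copula that hides a change of tail index}

The idea is to carry out almost all of the change in the law of $X$ on an event where $Z$ is large. The maximum then usually equals $Z/r$, whatever the value of $r$.

\begin{lemma}\label{lem:hide}
Fix $a\in[0,1]$. For small $\eps>0$ put $\tau=1-\eps$, $L=\log(1/\eps)$ and $\rho=\eps L^8$. There is a copula $C_\eps$ with a bounded density $c_\eps$ that has the following properties as $\eps\to0$.
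\begin{itemize}
\item[(i)] $c_\eps\ge1-O(L^{-2})$ and $|C_\eps-\Pi|\le O(L^{-2})\,m_a$ pointwise. If $a=1$, then $\sup|c_\eps-1|=O(L^{-2})$.
\item[(ii)] Uniformly for $r$ in a compact subset of $(0,\infty)$, the laws in \eqref{eq:W} with $C=C_\eps$ satisfy
\[
{\rm KL}(W_r\,\|\,W'_r)\le M\big\{(2\rho)^{1/\kappa_a(r)}+e^{-L^2/2}\big\}.
\]
The first term is read as zero when $\kappa_a(r)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $E=[-3\log L,L^2]$ and $\phi_E=\phi\one_E$. By the mean value theorem, the exponent in \eqref{eq:phi} is at most $\eps\max(L^2,3L^3\log L)$ on $E$. For $x\ge3$ it is at least $2\eps$. Hence, for small $\eps$,
\begin{equation}\label{eq:phibounds}
|\phi_E|\le\eps L^4,\qquad \phi>0\text{ on }[3,\infty),\qquad
\int_{E^c}|\phi|\dd G\le e^{-L^2/2}.
\end{equation}
The last bound follows from $\int_{E^c}|\phi|\dd G\le P(X\notin E)+P(X/\tau\notin E)$. With the convention $\rho^{1/0}=0$, define
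\[
w(x)=\max\{\rho e^{-(1-a)x_+},\rho^{1/a}\},\qquad
k(x,z)=\frac{\one\{\bar G(z)\le w(x)\}}{w(x)},\qquad
\chi(x)=\frac{\one\{x\le0\}}{G(0)}.
\]
The function $w$ is nonincreasing and at most $\rho$. In particular, $k(x,z)\ne0$ forces $z>0$. Also $\int k(x,z)\dd G(z)=\int\chi\dd G=1$. Put
\[
\psi(x,z)=\phi_E(x)\{k(x,z)-1\}-\chi(x)\int\phi_E(y)\{k(y,z)-1\}\dd G(y).
\]
This function is bounded, and it integrates to zero against $G$ in each variable. Let $(X',Z')$ have density
\[
p(x,z)=1+\phi(x)+\psi(x,z)
\]
with respect to $G\otimes G$. Step 2 shows that $p\ge1/2$. The margins are those required in \eqref{eq:W}, and the copula density at $(\bar G(\tau x),\bar G(z))$ is $1+\psi(x,z)/\{1+\phi(x)\}$.

\emph{Step 2: proof of (i).} For every $x$,
\begin{equation}\label{eq:A}
\int_x^\infty\frac{|\phi_E|}{w}\dd G
\le L^{-4}\int_{E\cap(x,\infty)}e^{(1-a)y_+}\dd G(y)
\le L^{-4}(1+L^2)e^{-ax_+}\le ML^{-2}\bar G(x)^a .
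\end{equation}
Since $k\le1/w$, it follows that $\psi=\phi_Ek+O(L^{-2})$ uniformly. The term $\phi_Ek$ is nonnegative for $x\ge3$. It is $O(L^{-4})$ for $x\le3$, and for all $x$ if $a=1$. With \eqref{eq:phi}, this proves that $p\ge1/2$ and proves both claims about $c_\eps$.

Let $u=\bar G(x)$, $v=\bar G(z)$ and $u'=\bar G(\tau x)$. Then $u'\ge\tau u$ by \eqref{eq:phi}, and
\[
|C_\eps(u',v)-u'v|=\Big|\int_x^\infty\!\!\int_z^\infty\psi\dd G\dd G\Big|\le ML^{-2}uv+J,
\qquad J=\int_x^\infty|\phi_E|\min(1,v/w)\dd G .
\]
By \eqref{eq:A}, $J\le ML^{-2}u^av$. We also have $\min(1,v/w)\le(v/w)^a\le v^a/\rho$, so $J\le L^{-4}uv^a$. Finally, $uv\le m_a(u,v)\le m_a(u',v)/\tau$. This proves (i).

\emph{Step 3: the visible part of the perturbation.} Write $p-1=p_1+p_2$, where
\[
p_1(x,z)=\phi_E(x)k(x,z)-\chi(x)\int\phi_E(y)k(y,z)\dd G(y),\qquad
p_2(x)=\phi(x)\one_{E^c}(x)+\chi(x)\int\phi_E\dd G .
\]
Let $\Delta_i$ be the Lebesgue density of the image of the signed measure $p_i\dd(G\otimes G)$ under $(x,z)\mapsto\max(x,z/r)$. Since $\int\phi\dd G=0$, \eqref{eq:phibounds} gives $\int|\Delta_2|\le2e^{-L^2/2}$.

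The maximum equals $z/r$ when $x\le0<z$. So for every bounded measurable $F$,
\[
\int F\Delta_1=\iint_{x>z/r}\{F(x)-F(z/r)\}\phi_E(x)k(x,z)\dd G(x)\dd G(z).
\]
That is,
\[
\Delta_1(s)=\phi_E(s)f(s)\int_{z<rs}k(s,z)\dd G(z)-rf(rs)\int_{x>s}\phi_E(x)k(x,rs)\dd G(x).
\]
As $\bar G$ and $w$ are nonincreasing, both terms vanish unless $\bar G(rs)\le w(s)$. This condition forces $s>0$ and $e^{-rs}\le2w(s)$. Then either $e^{-(r-1+a)s}\le2\rho$, or $a>0$ and $e^{-ars}\le2\rho$. Moreover, $f(rs)k(x,rs)\le f(rs)/\bar G(rs)\le1$. Writing $b=b_a(r)$ and $d=d(r)$, we conclude that
\begin{equation}\label{eq:Delta}
|\Delta_1(s)|\le(1+r)\,\eps L^4e^{-s}\,\one\{s>0,\ e^{-bs}\le2\rho\}.
\end{equation}

\emph{Step 4: proof of (ii).} The density of $W_r$ is $f_r(s)=(e^{-s}+re^{-rs})G(s)G(rs)$. It is at least $ce^{-\min(1,r)s}$ for $s>0$. If $b=0$, then $\Delta_1=0$. Otherwise \eqref{eq:Delta} gives
\[
\int\frac{\Delta_1^2}{f_r}\le M\rho^2\int_{e^{-bs}\le2\rho}e^{-ds}\dd s\le M(2\rho)^{2+d/b}=M(2\rho)^{1/\kappa_a(r)} .
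\]
The likelihood ratio $l=1+(\Delta_1+\Delta_2)/f_r$ is at least $1/2$, because $p$ is. On that range, $l-1-\log l\le\min\{(l-1)^2,|l-1|\}$. Use the first bound where $|\Delta_1|\ge|\Delta_2|$ and the second elsewhere. This yields
\[
{\rm KL}(W_r\,\|\,W_r')=\int(l-1-\log l)f_r\le4\int\frac{\Delta_1^2}{f_r}+2\int|\Delta_2| ,
\]
and (ii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $r_t=r_j(\bq_t)$ and $R=R_j(\bt)$. The arbitrary power of $\log n$ comes from the rarity of nearly maximal ratios.

\begin{lemma}\label{lem:rare}
Let $j\in\{1,2\}$ and $A>0$. There is $M$ such that, under $(\bt,\Pi)$,
\[
P\{\log(R/r_t)<\zeta\}\le M\zeta^A\qquad\text{for }0<\zeta<1/2\text{ and }t\ge M\log(1/\zeta).
\]
\end{lemma}

\begin{proof}
Let $D_i(q)=\pm(\delta_2\delta_1^ie^{-\delta_3q}-\gamma_2\gamma_1^ie^{-\gamma_3q})$, with the plus sign for $j=1$. By \eqref{eq:R},
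\[
\log(R/r_t)=\sum_{i\ge0}\Big\{\sup_{q>\mu}D_i(q)-D_i(Q_{t-1-i})\Big\},
\]
and all terms are nonnegative. The states $(\sigma_t,\alpha_{1t},\alpha_{2t})$ stay in a compact subset of $(0,\infty)^3$. Hence there is a compact interval $J\subset(\mu,\infty)$ with $P(Q_t\notin J\mid\cF_{t-1})\le\delta_1^A$ for all $t\ge1$.

Since $\gamma_1<\delta_1$, the functions $\delta_1^{-i}D_i$ converge uniformly on $[\mu,\infty]$ to the strictly monotone function $\pm\delta_2e^{-\delta_3q}$. So there are $i_0$ and $c_0>0$ such that $\sup D_i-D_i\ge c_0\delta_1^i$ on $J$ for all $i\ge i_0$.

It suffices to treat small $\zeta$. Let $m$ be the largest integer with $c_0\delta_1^m\ge\zeta$. The event in the lemma requires $Q_{t-1-i}\notin J$ for all $i_0\le i\le m$. For $t\ge m+2$, this has probability at most $\delta_1^{A(m-i_0+1)}\le M\zeta^A$.
\end{proof}

Take $\eps=\eps_n$ and $C_n=C_{\eps_n}$. Lemma \ref{lem:hide}(i) gives all the stated properties of $C_n$. By \eqref{eq:W}, Lemma \ref{lem:hide}(ii) and the chain rule,
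\begin{equation}\label{eq:chain}
{\rm KL}\big(P^n_{\bt,\Pi}\,\big\|\,P^n_{\bt[j,1-\eps_n],C_n}\big)
\le M\sum_{t=1}^nE_{\bt,\Pi}\big[(2\rho)^{1/\kappa_a(r_t)}\big]+Mne^{-L^2/2}.
\end{equation}
If $\kappa=0$, the sum vanishes and the last term is $M/n$.

Let $\kappa>0$. Then $L\sim\kappa\log n$, and the last term tends to zero. The function $b_a(r)/r$ is nondecreasing and $d(r)$ is nonincreasing. Hence, for $r\le R$,
\[
\frac1{\kappa_a(r)}\ge2+\frac{d(R)}{b_a(R)}\,\frac Rr\ge\frac1\kappa+c\log\frac Rr .
\]
Apply Lemma \ref{lem:rare} with $\zeta=L^{-1/2}$. For every $A>0$, the sum in \eqref{eq:chain} is at most
\[
(2\rho)^{1/\kappa}\big\{M\log L+MnL^{-A/2}+ne^{-c\sqrt L}\big\}.
\]
Since $(2\rho)^{1/\kappa}=O(n^{-1}L^{(N+8)/\kappa})$, this tends to zero when $A>2(N+8)/\kappa$. In both cases Pinsker's inequality gives convergence in total variation.

The two values of $\be_j$ are at distance at least $(1-\delta_1)\eps_n$. On every sample, the two values of $\log\alpha_{jn}$ differ by at least $\eps_n$. An estimate cannot be within less than half of this distance of both values. So its two error probabilities add up to at least $1-o(1)$, which is Le Cam's two-point argument. \qed

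\subsection{Lemmas for the estimator}

Fix $\bt_0\in\Theta$. Give $\cQ=[\min_\Theta\mu,\infty]^{\mathbb N}$ and its subset $\cQ_0=(\mu_0,\infty)^{\mathbb N}$ the product topology. The series for $g$ and for its parameter gradient converge uniformly. Thus $\log\sigma$, $\log\alpha_j$ and their gradients are bounded and continuous on $\Theta\times\cQ$. Sums over $t$ run over $n/2<t\le n$.

\begin{lemma}\label{lem:test}
Let $n$ be large, let $(\bt,C)\in\Theta\times\cC_a$ be the truth, and let $\bt^*\in\Theta_n$ be within $n^{-3}$ of $\bt$. With probability at least $1-1/n$,
\[
\sum_th_t(\hat\bt_n,\bt^*)\le2\log(n|\Theta_n|)=O(\log n).
\]
\end{lemma}

\begin{proof}
We have $S_j=\bar G(\alpha_j\{\log(x-\mu)-\log\sigma\})$, and both $f(s)$ and $sf(s)$ are bounded. So $S_j$ is Lipschitz in $(\mu,\log\sigma,\log\alpha_j)$, uniformly in $x\in\cX$. The function $m_a$ is also Lipschitz. For $t>n/2$, replacing $(\bt,\bq_t)$ by $(\bt^*,\tilde\bq_t)$ therefore moves the endpoints of $I$ by $O(n^{-3}+e^{-cn})$. By \eqref{eq:contain}, $P(Q_t>x\mid\cF_{t-1})\in I_t(x;\bt^*)$ for all $x\in\cX$.

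Consider a pair $(\bt^*,\bt')$ and a date with $h_t>0$. The quantities $h_t,x_t,p_t,p'_t$ are $\cF_{t-1}$-measurable. The point $p_t$ lies between $\pi_t=P(Q_t>x_t\mid\cF_{t-1})$ and $p'_t$. Hence
\begin{align*}
E(e^{\ell_t/2}\mid\cF_{t-1})&=\pi_t\sqrt{\frac{p'_t}{p_t}}+(1-\pi_t)\sqrt{\frac{1-p'_t}{1-p_t}}\\
&\le\sqrt{p_tp'_t}+\sqrt{(1-p_t)(1-p'_t)}\le1-\frac{h_t}2\le e^{-h_t/2}.
\end{align*}
It follows that $E\exp\{T_n(\bt^*,\bt')/2\}\le1$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
\max_{\bt'}T_n(\bt^*,\bt')\le2\log(n|\Theta_n|).
\]
On this event $T_n(\bt^*,\hat\bt_n)$ obeys the same bound, and by \eqref{eq:est} so does $T_n(\hat\bt_n,\bt^*)$. Their sum is $2\sum_th_t(\hat\bt_n,\bt^*)$, since $h_t$ is symmetric and $\ell_t$ is antisymmetric.
\end{proof}

\begin{lemma}\label{lem:visit}
Let $\cN\subset\cQ$ be a neighborhood of a point of $\cQ_0$. There are $c>0$ and a neighborhood $V$ of $\bt_0$ such that, with probability tending to one, $\tilde\bq_t\in\cN$ for at least $cn$ dates $t\in(n/2,n]$. The convergence is uniform over $\bt\in V\cap\Theta$, $C\in\cC_a$ and the presample.
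\end{lemma}

\begin{proof}
The set $\cN$ contains a cylinder $\{q_i\in J_i,\ 0\le i<m\}$, where the $J_i\subset(\mu_0,\infty)$ are nondegenerate compact intervals. Choose $V$ so that $\mu$ stays a positive distance below all of them. Under $\Pi$, each $J_i$ has conditional probability at least some $c_1>0$, because the states range over a compact set. Under $C$ this probability is at least $\lambda c_1$. Split the dates into blocks of length $m$. Each block produces a visit with conditional probability at least $(\lambda c_1)^m$. The Azuma--Hoeffding inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $O\subset\cQ_0$ be nonempty and relatively open, and let $\bg,\bg'\in\mathbb R\times(0,1)\times(0,\infty)^2$.
\begin{itemize}
\item[(i)] If $g(\bg,\cdot)=g(\bg',\cdot)$ on $O$, then $\bg=\bg'$.
\item[(ii)] The vectors $\nabla_{\bg}g(\bg,\bq)$, $\bq\in O$, span $\mathbb R^4$.
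\item[(iii)] For every $\bt\in\Theta_s$, the set $\{\bq:\alpha_2(\bq)-\alpha_1(\bq)\notin\mathbb Z\}$ is open and dense in $\cQ_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Any nonempty open subset of $\cQ_0$ contains a set in which the first $m$ coordinates are fixed and the others are free. In each part we vary one coordinate $q_i=q$ with $i\ge m$.

(i) The function $\gamma_2\gamma_1^ie^{-\gamma_3q}-\gamma_2'(\gamma_1')^ie^{-\gamma'_3q}$ is constant on $(\mu_0,\infty)$ and tends to zero, so it vanishes. Two consecutive values of $i$ show that the last three coordinates of $\bg$ and $\bg'$ agree. Then so does the first.

(ii) Suppose that $(v_0,\dots,v_3)$ is orthogonal to all the gradients. The same argument gives
\[
\gamma_1^ie^{-\gamma_3q}\big(v_1\gamma_2i/\gamma_1+v_2-v_3\gamma_2q\big)=0\qquad(i\ge m,\ q>\mu_0).
\]
So $v_1=v_2=v_3=0$, and then $v_0=0$.

(iii) The set is open by continuity. Suppose that $\alpha_2-\alpha_1$ is integer valued on a nonempty open set. Its derivative in $q_i$ then vanishes there, that is,
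\[
\alpha_2(\bq)\,\delta_2\delta_3\delta_1^ie^{-\delta_3q_i}=\alpha_1(\bq)\,\gamma_2\gamma_3\gamma_1^ie^{-\gamma_3q_i}\qquad(i\ge m).
\]
At a point whose free coordinates are all equal, this makes $(\delta_1/\gamma_1)^i$ constant in $i$. That contradicts $\gamma_1<\delta_1$.
\end{proof}

The next lemma separates two power tails, even when one has a much smaller weight than the other.

\begin{lemma}\label{lem:six}
Let $\nu_1,\nu_2>0$ with $\nu_1-\nu_2\notin\mathbb Z$. There are $c,\zeta_0>0$ with the following property. If $\alpha_i,\alpha'_i$ are within $\zeta_0$ of $\nu_i$, $|u|,|u'|\le\zeta_0$ and $A_i,A'_i>0$, then
\[
\max_{y\in\{1,2,4,8,16,32\}}\Big|\sum_{i=1}^2\big\{A_i(y-u)^{-\alpha_i}-A'_i(y-u')^{-\alpha'_i}\big\}\Big|
\ge c\sum_{i=1}^2A_i|\alpha_i-\alpha'_i| .
\]
\end{lemma}

\begin{proof}
Let $\varphi(\alpha,u)\in\mathbb R^6$ list the six values of $(y-u)^{-\alpha}$. The $i$th difference equals
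\[
(A_i-A'_i)\varphi(\alpha'_i,u')+A_i(\alpha_i-\alpha'_i)\,\overline{\partial_\alpha\varphi}+A_i(u-u')\,\overline{\partial_u\varphi},
\]
where the bars denote averages over the segment from $(\alpha'_i,u')$ to $(\alpha_i,u)$. As $\zeta_0\to0$, the six vectors that occur for $i=1,2$ converge uniformly to the values of
\[
y^{-\nu_i},\qquad-y^{-\nu_i}\log y,\qquad\nu_iy^{-\nu_i-1}\qquad(i=1,2).
\]
A nontrivial combination of these functions is an exponential polynomial in $\log y$ with four distinct exponents and total multiplicity six. By Rolle's theorem it has at most five zeros. The limiting $6\times6$ matrix is therefore invertible, and nearby matrices have uniformly bounded inverses.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:main}}

Put $H(x)=\sum_{i=1}^2\{(x-\mu)/\sigma(\bq)\}^{-\alpha_i(\bq)}$. The interval $I=I(x;\bt,\bq)$ has length $B$. Since $S_1S_2\le B\le\min(S_1,S_2)$,
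\begin{equation}\label{eq:Ifacts}
1-e^{-H(x)}\in I\subseteq[\max(S_1,S_2),\,2\max(S_1,S_2)].
\end{equation}
Below, ``with high probability'' means with probability tending to one, uniformly as in Lemma \ref{lem:visit}, for some neighborhood $V$ of $\bt_0$.

\medskip
\emph{Step 1: local separation.} Let $\eps=n^{-\kappa'}/2$. We claim that there are $\xi>0$ and an open ball $U\subset\mathbb R^8$ centered at $(\bg^0,\bd^0)$ such that, with high probability,
\begin{equation}\label{eq:local}
\sum_th_t(\bt',\bt'')\ge n^\xi
\end{equation}
for all $\bt',\bt''\in\Theta_n$ whose tail-index parameters lie in $U$ and satisfy $\|\be'_j-\be''_j\|\ge\eps$.

Consider the histories $\bq\in\cQ_0$ for which, at $\bt_0$, we have $\kappa_a(r_j(\bq))>\kappa'$ and $\alpha_2(\bq)-\alpha_1(\bq)\notin\mathbb Z$. By Lemma \ref{lem:alg}(iii) they form a nonempty open set. By Lemma \ref{lem:alg}(ii) it contains four points $\bq^1,\dots,\bq^4$ at which the gradients of $\alpha_j$ with respect to $\be_j$ are linearly independent. By continuity of the gradient and the mean value theorem, we can choose $U$ and neighborhoods $\cN_l\subset\cQ$ of $\bq^l$ such that every pair $\bt',\bt''$ as above has an index $l$ with
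\begin{equation}\label{eq:sep}
|\alpha'_j(\bq)-\alpha''_j(\bq)|\ge c\eps\qquad\text{for all }\bq\in\cN_l .
\end{equation}

For each $l$, let $\nu_1,\nu_2$ be the indices at $(\bt_0,\bq^l)$, and put $r=\nu_{3-j}/\nu_j$, $b=b_a(r)>0$ and $d=d(r)$. Since $\kappa'(2+d/b)<1$, there are small $\zeta,\xi>0$ such that, for all four $l$, we have $4\zeta<\min(b,r,1)$ and
\begin{equation}\label{eq:zeta}
\kappa'\Big(2+\frac{d+3\zeta}{b-4\zeta}\Big)\le1-2\xi .
\end{equation}
Shrink $U$ and $\cN_l$ so that $|\alpha_i-\nu_i|\le\min(\zeta\nu_j,\zeta_0)$ on $U\times\cN_l$ for $i=1,2$. Here $\zeta_0$ is given by Lemma \ref{lem:six}.

Fix a pair $\bt',\bt''$, its index $l$, and $\bq\in\cN_l$. Let $x_0$ be the least power of two for which $\pi=x_0^{-\nu_j}$ satisfies $\pi^{b-4\zeta}\le\eps$. Then $\pi^{b-4\zeta}\asymp\eps$, and $x_0$ grows as a power of $n$. The thresholds $x_0,2x_0,4x_0,\dots,32x_0$ are therefore available in the definition of $h_t$ when $n$ is large. At these thresholds, for both parameters, $S_j\le M\pi^{1-\zeta}$ and $S_{3-j}\le M\pi^{r-\zeta}$. Since $\max(1+ar,a+r)=1+b$ and $\min(1,r)=2-d$, we obtain
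\begin{equation}\label{eq:sizes}
B\le M\pi^{1+b-2\zeta},\qquad S_1+S_2\le M\pi^{2-d-\zeta}.
\end{equation}

Moreover, $H(x_0y)=\sum_iA_i(y-\mu/x_0)^{-\alpha_i}$ with $A_i=(\sigma/x_0)^{\alpha_i}$, and $A_j\ge c\pi^{1+\zeta}$. Lemma \ref{lem:six} and \eqref{eq:sep} show that, at one of the six thresholds,
\[
|H'-H''|\ge c\,\eps\pi^{1+\zeta}\asymp\pi^{1+b-3\zeta},
\]
where $H',H''$ denote the values of $H$ at $\bt',\bt''$. This is of larger order than both interval lengths in \eqref{eq:sizes}, and $H',H''\to0$. By \eqref{eq:Ifacts}, the two intervals are at distance at least $c\,\eps\pi^{1+\zeta}$. Their closest points $p,p'$ thus satisfy
\[
(\sqrt p-\sqrt{p'})^2\ge\frac{(p-p')^2}{4\max(p,p')}\ge c\,\eps^2\pi^{d+3\zeta}\ge c\,n^{-1+2\xi},
\]
by \eqref{eq:sizes} and \eqref{eq:zeta}. In particular $|p-p'|\ge1/n$ for large $n$, so enlarging the intervals by $n^{-2}$ affects only the constant.

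We have shown that $h_t(\bt',\bt'')\ge cn^{-1+2\xi}$ whenever $\tilde\bq_t\in\cN_l$. Lemma \ref{lem:visit}, applied to the four sets $\cN_l$, gives \eqref{eq:local}. The same $U$ works if $\Theta$ is replaced by a compact subset containing $\bt_0$, since this only shrinks $\cQ$ and enlarges $\cX$.

\medskip
\emph{Step 2: global separation under (a).} Let $\bt'\in\Theta$, and suppose that $I(x;\bt',\bq)$ meets $I(x;\bt_0,\bq)$ for all $x\in\cX$ and $\bq\in\cQ_0$. We show that $(\bg',\bd')=(\bg^0,\bd^0)$.

Let $O^*\subset\cQ_0$ be the set on which $\alpha_2-\alpha_1\notin\mathbb Z$ for both parameters. It is open and dense by Lemma \ref{lem:alg}(iii). Fix $\bq\in O^*$, and denote the ordered indices by $s'_1<s'_2$ and $s^0_1<s^0_2$. Letting $x\to\infty$ in the inclusion in \eqref{eq:Ifacts} gives $s'_1=s^0_1$.

Suppose that $a>0$, and let $\omega=\min(s_2',s_2^0)$. Both interval lengths are $o(x^{-\omega})$. By \eqref{eq:Ifacts}, $H'(x)-H^0(x)=o(x^{-\omega})$ along $\cX$. If $s_2'\ne s_2^0$, then, because $\omega-s_1^0\notin\mathbb Z$, the binomial expansion gives
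\[
H'(x)-H^0(x)=\sum_{0\le k<\omega-s_1^0}e_kx^{-s^0_1-k}+Ax^{-\omega}+o(x^{-\omega})
\]
with real $e_k$ and $A\ne0$. This is not $o(x^{-\omega})$. Hence $s'_2=s^0_2$.

For each $i\in\{1,2\}$, we now have $\alpha_i^0(\bq)\in\{\alpha'_1(\bq),\alpha'_2(\bq)\}$ on a nonempty open set. If $a>0$, the set is $O^*$. If $a=0$, it is the part of $O^*$ where $\alpha_i^0<\alpha^0_{3-i}$, which is nonempty because the indices cross. By continuity, one of the two equalities holds on a nonempty open subset. Lemma \ref{lem:alg}(i) gives $\be_i^0\in\{\bg',\bd'\}$ for both $i$. The ordering of the persistence parameters then gives $(\bg',\bd')=(\bg^0,\bd^0)$.

Thus each $\bt'$ in the compact set $\Theta^{\rm far}=\{\bt'\in\Theta:(\bg',\bd')\notin U\}$ has a threshold $x\in\cX$ and a history in $\cQ_0$ at which its interval is disjoint from that of $\bt_0$. By continuity, the distance between the intervals stays bounded below when $\bt'$, $\bt_0$ and the history move in small neighborhoods. Cover $\Theta^{\rm far}$ by finitely many such neighborhoods and apply Lemma \ref{lem:visit} to each. With high probability,
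\begin{equation}\label{eq:global}
\sum_th_t(\bt',\bt'')\ge cn
\end{equation}
for all $\bt'\in\Theta_n\cap\Theta^{\rm far}$ and all $\bt''\in\Theta_n$ in a fixed neighborhood of $\bt_0$.

\medskip
\emph{Step 3: conclusion.} Shrink $V$ so that, for large $n$ and every true $\bt\in V\cap\Theta$, the net point $\bt^*$ can serve as $\bt''$ in the steps above. By Lemma \ref{lem:test}, $\sum_th_t(\hat\bt_n,\bt^*)=O(\log n)$ with high probability. Under (a), \eqref{eq:global} then places the tail-index parameters of $\hat\bt_n$ in $U$. Under (b), we obtain $U$ from any fixed closed ball in $\Theta_s$ centered at $\bt_0$, and then take the radius of $\Theta$ so small that all its tail-index parameters lie in $U$. In either case \eqref{eq:local} gives $\|\hat\be_{j,n}-\be_j^*\|<n^{-\kappa'}/2$ with high probability. Since $\|\bt^*-\bt\|\le n^{-3}$, Theorem \ref{thm:upper} follows.

Theorem \ref{thm:upper}(b) shows that every positive $\kappa'<\kappa_a(R_j(\bt_0))$ is attainable. If $\kappa'>\kappa_a(R_j(\bt_0))$, then $n^{-\kappa'}=o(\eps_n)$ in Theorem \ref{thm:lower}, so $\kappa'$ is not attainable. The copulas with density in $[\lambda,K]$ form a subset of $\cC_1$. This subset contains $\Pi$ and, for large $n$, the alternatives $C_n$ with $a=1$. This proves Corollary \ref{cor:main}. \qed

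\end{document}
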